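\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\gap}{\mathfrak{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scp}[2]{\langle #1,#2\rangle}

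\begin{document}
\title{Sharp Conditions on the Relaxation Parameters of\\ Fully Preconditioned ADMM in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) is often combined with preconditioning of both subproblems and with the relaxation of Eckstein and Bertsekas. H.~Sun showed that this combination converges weakly in Hilbert spaces if the relaxation parameters $\rho_k$ are non-decreasing with a limit in $(0,2)$. We determine how much the parameters may fluctuate. Weak convergence holds for $\rho_k\in[0,2]$ if $\sum\rho_k(2-\rho_k)=\infty$ and $\sum(\rho_k+b_k)(\rho_k-b_k)^2<\infty$ for some sequence $b_k\ge0$ of bounded variation. Ergodic and last-iterate rates are also given. The first condition is necessary. The second is sharp at every limit in $[0,2]$: for any regular decay rate of the fluctuations that violates it, we construct a convex problem with a saddle point on which the iterates tend to infinity. The critical size of the fluctuations is $k^{-1/2}$ at a positive limit and $k^{-1/3}$ at the limit zero.
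\end{abstract}

\section{Introduction}

Many variational models in imaging and inverse problems have the form
\begin{equation}\label{eq:problem}
\min_{u\in X,\;p\in Y}F(u)+G(p)\quad\text{subject to}\quad Au+Bp=c .
\end{equation}
Here $X,Y,Z$ are real Hilbert spaces, $F$ and $G$ are proper, convex and lower semicontinuous, $A:X\to Z$ and $B:Y\to Z$ are bounded and linear, and $c\in Z$. We always assume that the Lagrangian
$\mL(u,p,\lambda)=F(u)+G(p)+\scp{\lambda}{Au+Bp-c}$
has a saddle point. The saddle points are the zeros of the maximally monotone operator
\[
\mA(u,p,\lambda)=\bigl(\partial F(u)+A^*\lambda,\ \partial G(p)+B^*\lambda,\ c-Au-Bp\bigr).
\]
Given a penalty $r>0$, bounded self-adjoint preconditioners $N,M$ and relaxation parameters $\rho_k\in[0,2]$, the relaxed and fully preconditioned ADMM of \cite{Sun} produces $x^k=(u^k,p^k,\lambda^k)$ by
\begin{equation}\label{eq:admm}\tag{rpFADMM}
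\left\{
\begin{aligned}
u^{k+1}&=(N+\partial F)^{-1}\bigl[(N-rA^*A)u^k-A^*(\lambda^k+r(Bp^k-c))\bigr],\\
e^k&=Au^{k+1}+Bp^k-c,\\
p^{k+1}&=(M+\partial G)^{-1}\bigl[Mp^k-B^*(\lambda^k+r\rho_ke^k)\bigr],\\
\lambda^{k+1}&=\lambda^k+r\rho_ke^k+rB(p^{k+1}-p^k).
\end{aligned}\right.
\end{equation}
Our standing assumptions on the data are taken from \cite{Sun}:
\begin{gather}
N-rA^*A\ge0,\qquad M-rB^*B\ge0,\label{eq:psd}\\
rA^*A+\partial F\ \text{ and }\ rB^*B+\partial G\ \text{ are strongly monotone.}\label{eq:strong}
\end{gather}
As there, we use the partial gap $\gap_x(x')=\mL(u',p',\lambda)-\mL(u,p,\lambda')$, where $x=(u,p,\lambda)$ with $(u,p)\in\dom F\times\dom G$. The main theorem of Sun \cite[Theorem~4.2]{Sun} says that $x^k$ converges weakly to a saddle point $x^*$, with an ergodic rate $\mO(1/k)$ for $\gap_{x^*}$, if $\rho_k>0$ is non-decreasing and has a limit smaller than $2$.

Without preconditioning, no regularity of $\rho_k$ is needed. The method is then a relaxed Douglas--Rachford iteration \cite{EB}, for which
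\begin{equation}\label{eq:KM}
\sum_k\rho_k(2-\rho_k)=\infty
\end{equation}
is sufficient \cite{Com}. See \cite{DY} for last-iterate rates, and \cite{San} for a recent sharp extension to unequal step sizes. In \eqref{eq:admm}, however, the variables stored by the preconditioners are not relaxed, so the natural metric changes with $\rho_k$. The analyses in \cite{FHLY,AGM} keep $\rho_k$ constant. The standard way to handle a changing metric is a summability condition on its changes \cite{CV}. Lin, Goulart and Furieri \cite{LGF} recently used such a condition for finite-dimensional ADMM with constraint-wise relaxation. To our knowledge, it was not known how much regularity of $\rho_k$ is really needed in \eqref{eq:admm}.

Our answer is the condition
\begin{equation}\label{eq:R}
\sum_k|b_{k+1}-b_k|+\sum_k(\rho_k+b_k)(\rho_k-b_k)^2<\infty\quad\text{for some sequence }b_k\ge0 .
\end{equation}
It holds for all monotone sequences and all sequences of bounded variation. It also holds for every sequence with $\rho_k=\rho^*+\mO(k^{-a})$, $a>1/2$, and for every sequence with $\rho_k=\mO(k^{-a})$, $a>1/3$.

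The paper makes three contributions. First, \eqref{eq:KM} and \eqref{eq:R} imply weak convergence, also when $\rho_k\to0$ or $\rho_k\to2$ (Theorem~\ref{thm:weak}). For a positive limit the ergodic rate $\mO(1/k)$ persists, there is a last-iterate rate, and \eqref{eq:strong} can be weakened. Second, \eqref{eq:KM} is necessary, but it is not sufficient even in dimension one: periodic switching between any two distinct values can cause exponential divergence. Third, and this is the main point, \eqref{eq:R} gives the exact size of the admissible fluctuations. For $\rho^*\in[0,2]$ and a regularly decreasing sequence $\eps_k$, the bound $|\rho_k-\rho^*|\le\eps_k$ together with \eqref{eq:KM} guarantees convergence if and only if $\sum(\rho^*+\eps_k)\eps_k^2<\infty$ (Corollary~\ref{cor:sharp}).

Several ideas come from earlier work. For limits in $(0,2)$ the sufficiency proof combines the summable-variation argument \cite{CV} with the absorption of square-summable relative errors, which Han and He \cite{HH} used for the proximal point method. The last-iterate rate adapts the argument of \cite{DY}. The counterexample uses convex interpolation as in \cite{THG} and the lifting of a monotone operator to a convex function due to Fitzpatrick \cite{Fit}. It also contains a slowly travelling vector, in the spirit of \cite{GL,Hun}.

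Section~\ref{sec:gap} contains the basic estimates. Section~\ref{sec:conv} proves convergence and the rates. Section~\ref{sec:sharp} is devoted to the counterexamples.

\section{Partial gap estimates}\label{sec:gap}

Replacing $(A,B,c,\lambda)$ by $(\sqrt rA,\sqrt rB,\sqrt rc,\lambda/\sqrt r)$, we may take $r=1$. We write $\Delta y^k=y^{k+1}-y^k$ and $\tau_k=\rho_k(2-\rho_k)$. The letter $C$ denotes positive constants that do not depend on the running indices.

Let $S=(N-A^*A)^{1/2}$ and $H=(M-B^*B)^{1/2}$. For $z=(v,s)$ with $v\in Z$ and $s=(s_1,s_2)\in X\times Y$, define $\hat x(z)=(u,p,\lambda)$ by
\[
p=(M+\partial G)^{-1}(Hs_2-B^*v),\quad \lambda=v+Bp,\quad
u=(N+\partial F)^{-1}\bigl(Ss_1-A^*(\lambda+Bp-c)\bigr),
\]
and put $e(z)=Au+Bp-c$ and $d(z)=(Su,Hp)-s$. These maps are Lipschitz continuous, and
\begin{equation}\label{eq:incl}
(-A^*e-Sd_1,\ -Hd_2,\ -e)\in\mA\hat x(z),\qquad Au+\lambda-c=v+e .
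\end{equation}
For $k\ge1$ set $v^k=\lambda^k-Bp^k$, $s^k=(Su^k,Hp^{k-1})$ and $z^k=(v^k,s^k)$. Then \eqref{eq:admm} gives
\[
\hat x^k:=\hat x(z^k)=(u^{k+1},p^k,\lambda^k),\qquad e(z^k)=e^k,
\]
and, with $d^k=d(z^k)$,
\begin{equation}\label{eq:state}
v^{k+1}=v^k+\rho_ke^k,\qquad s^{k+1}=s^k+d^k .
\end{equation}
To a saddle point $x^*$ we associate $z^*=(v^*,s^*)=(\lambda^*-Bp^*,(Su^*,Hp^*))$. It satisfies $\hat x(z^*)=x^*$, $e(z^*)=0$ and $d(z^*)=0$.

\begin{theorem}\label{thm:gap}
Let $x=(u,p,\lambda)\in\dom F\times\dom G\times Z$, $v=Au+\lambda-c$ and $s=(Su,Hp)$. For $k\ge1$,
\begin{equation}\label{eq:gap}
2\rho_k\gap_x(\hat x^k)+\Delta\|v^k-v\|^2+\tau_k\|e^k\|^2+\rho_k\bigl(\Delta\|s^k-s\|^2+\|d^k\|^2\bigr)\le0 .
\end{equation}
Moreover, the map $z\mapsto(e(z),d(z))$ is nonexpansive, and
\begin{equation}\label{eq:res}
\rho_k\Delta\|e^k\|^2+\Delta\|d^k\|^2+\|\Delta d^k\|^2\le0 .
\end{equation}
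\end{theorem}

\begin{proof}
The subgradient inequality gives $\gap_x(x')\le\scp{w}{x'-x}$ for $w\in\mA x'$. By \eqref{eq:incl},
\[
\gap_x(\hat x^k)\le-\scp{e^k}{v^k+e^k-v}-\scp{d^k}{s^{k+1}-s}.
\]
Multiplying by $2\rho_k$ and using \eqref{eq:state}, we obtain \eqref{eq:gap}.

Let $\delta$ denote the difference of a quantity at two states. Monotonicity of $\mA$ and \eqref{eq:incl} yield
\[
\scp{\delta e}{\delta v+\delta e}+\scp{\delta d}{\delta s+\delta d}\le0,
\]
which implies nonexpansiveness. For the states $z^{k+1},z^k$, twice the left-hand side equals the left-hand side of \eqref{eq:res} plus $(2-\rho_k)\|\Delta e^k\|^2$.
\end{proof}

The next lemma is needed only when $\rho_k\to0$.

\begin{lemma}\label{lem:contract}
There are $\theta\in(0,1)$ and an equivalent norm $\|\cdot\|_*$ on $X\times Y$ such that any two states satisfy
\begin{equation}\label{eq:contract}
\|\delta s+\delta d\|_*\le\theta\|\delta s\|_*+C\|\delta v\| .
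\end{equation}
In particular, for $k\ge m\ge1$,
\begin{align}
\|s^k-s^*\|&\le C\|s^m-s^*\|+C\max_{m\le l\le k}\|v^l-v^*\|,\label{eq:slave1}\\
\|d^k\|&\le C\theta^{k-m}\|d^m\|+C\sum_{l=m}^{k-1}\theta^{k-l}\rho_l\|e^l\| .\label{eq:slave2}
\end{align}
\end{lemma}

\begin{proof}
Let $\kappa>0$ be a common modulus in \eqref{eq:strong}. From $H(s_2-Hp)-B^*v\in(B^*B+\partial G)(p)$ and Young's inequality we get
\[
\kappa\|\delta p\|^2+\|H\delta p\|^2\le\|\delta s_2\|^2+\kappa^{-1}\|B\|^2\|\delta v\|^2 .
\]
Since $H$ is bounded, $\|H\delta p\|\le\theta_0\|\delta s_2\|+C\|\delta v\|$ for some $\theta_0<1$. After increasing $\theta_0<1$ if necessary, the same argument gives $\|S\delta u\|\le\theta_0\|\delta s_1\|+C(\|\delta v\|+\|\delta s_2\|)$. Thus \eqref{eq:contract} holds for $\|s\|_*=\|s_1\|+K\|s_2\|$ with $K$ large. Iterating it for the pairs $z^k,z^*$ and $z^{k+1},z^k$ gives \eqref{eq:slave1} and \eqref{eq:slave2}.
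\end{proof}

\section{Weak convergence and convergence rates}\label{sec:conv}

Throughout this section we assume \eqref{eq:R} and write $\beta_k=\rho_k-b_k$. Since $|\beta_k|\le\rho_k+b_k$, we have $\sum|\beta_k|^3<\infty$. Hence $\rho_k\to\rho^*:=\lim b_k$. If $\rho^*>0$, then $\sum\beta_k^2<\infty$.

For any vectors $y^k$ with $\max_{m\le k\le n}\|y^k\|\le K$, summation by parts gives
\begin{equation}\label{eq:abel}
\Bigl|\sum_{k=m}^{n-1}(\rho_k-\rho^*)\Delta\|y^k\|^2\Bigr|
\le3K^2\sum_{k\ge m}|\Delta b_k|+2K\sum_{k=m}^{n-1}|\beta_k|\,\|\Delta y^k\| .
\end{equation}

\begin{lemma}\label{lem:sum}
Let $\sigma_k\to\sigma>0$ be the sum of a sequence of bounded variation and a square-summable sequence. There are $m_0$ and $C$ with the following property. If $m\ge m_0$, $a_k,c_k\ge0$ and
\[
\Delta a_k+c_k+\sigma_k\bigl(\Delta\|y^k\|^2+\|\Delta y^k\|^2\bigr)\le0\qquad(k\ge m),
\]
then
\[
\sup_{k\ge m}(a_k+\|y^k\|^2)+\sum_{k\ge m}(c_k+\|\Delta y^k\|^2)\le C(a_m+\|y^m\|^2).
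\]
\end{lemma}

\begin{proof}
Let $K_n=\max_{m\le k\le n}\|y^k\|$, and take $m$ so large that $\sigma_k\ge\sigma/2$ for $k\ge m$. Sum the hypothesis, apply \eqref{eq:abel} with $\sigma_k$ in place of $\rho_k$, and use Young's inequality. This gives
\[
a_n+\sigma\|y^n\|^2+\sum_{k=m}^{n-1}\Bigl(c_k+\frac\sigma4\|\Delta y^k\|^2\Bigr)\le a_m+\sigma\|y^m\|^2+\eta_mK_n^2,
\]
where $\eta_m\to0$ depends only on the sequence $\sigma_k$. Once $\eta_m\le\sigma/2$, this inequality at an index where the maximum is attained shows $\sigma K_n^2\le2(a_m+\sigma\|y^m\|^2)$. Substituting this bound proves the claim.
\end{proof}

\begin{lemma}\label{lem:stable}
The sequence $z^k$ is bounded, and
\begin{equation}\label{eq:sums}
\sum_k\bigl(\tau_k\|e^k\|^2+\|d^k\|^2+|\beta_k|\,\|d^k\|\bigr)<\infty .
\end{equation}
For every saddle point, $\Phi_k=\|v^k-v^*\|^2+\rho^*\|s^k-s^*\|^2$ converges.
\end{lemma}

\begin{proof}
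We use \eqref{eq:gap} with $x=x^*$, where the gap is nonnegative. If $\rho^*>0$, Lemma~\ref{lem:sum} with $y^k=s^k-s^*$ and the Cauchy--Schwarz inequality give boundedness and \eqref{eq:sums}.

Let $\rho^*=0$ and put $\tilde\beta_l=\sum_{k>l}\theta^{k-l}|\beta_k|$. For $k>l$ we have
\[
\rho_l\beta_k^2\le(|\beta_l|+b_k+|b_l-b_k|)\beta_k^2
\le|\beta_l|^3+|\beta_k|^3+b_k\beta_k^2+C\sum_{i=l}^{k-1}|\Delta b_i| .
\]
Therefore $\sum_l\rho_l\tilde\beta_l^2\le C\sum_l\sum_{k>l}\theta^{k-l}\rho_l\beta_k^2<\infty$. Take $m$ so large that $\rho_k\le1$ for $k\ge m$, and set
\[
K_n=\max_{m\le k\le n}\|z^k-z^*\|,\qquad Q_n^2=\sum_{k=m}^{n-1}\rho_k\|e^k\|^2 .
\]
Below, $\eta_m$ denotes null sequences independent of $n$. By \eqref{eq:slave2} and $\|d^m\|\le K_n$,
\begin{equation}\label{eq:betad}
\sum_{k=m}^{n-1}|\beta_k|\,\|d^k\|\le CK_n\sup_{k\ge m}|\beta_k|+C\sum_{l=m}^{n-1}\rho_l\tilde\beta_l\|e^l\|\le\eta_m(K_n+Q_n).
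\end{equation}
Summing \eqref{eq:gap} and using \eqref{eq:abel}, we find
\[
\|v^n-v^*\|^2+Q_n^2\le\|v^m-v^*\|^2+\eta_m(K_n^2+Q_n^2).
\]
The right-hand side is non-decreasing in $n$. So \eqref{eq:slave1} yields $K_n^2+Q_n^2\le C\|z^m-z^*\|^2+C\eta_m(K_n^2+Q_n^2)$. For a large fixed $m$ this bounds $K_n$ and $Q_n$. Now \eqref{eq:sums} follows from \eqref{eq:slave2} and \eqref{eq:betad}.

In both cases, \eqref{eq:gap}, \eqref{eq:abel} and \eqref{eq:sums} give $\sup_{n\ge m}\Phi_n\le\Phi_m+o(1)$ as $m\to\infty$. Hence $\Phi_k$ converges.
\end{proof}

\begin{theorem}\label{thm:weak}
Assume \eqref{eq:psd} and \eqref{eq:strong}, and let $\rho_k\in[0,2]$ satisfy \eqref{eq:R}. Then the iterates $x^k$ of \eqref{eq:admm} are bounded. If \eqref{eq:KM} also holds, they converge weakly to a saddle point.
\end{theorem}

\begin{proof}
Boundedness follows from Lemma~\ref{lem:stable} and the Lipschitz continuity of $\hat x$. Assume \eqref{eq:KM}. We first show that $R_k:=\|(e^k,d^k)\|\to0$.

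Let $\rho^*>0$. For large $k$, the sequence $1/\rho_k=1/b_k+\mO(|\beta_k|)$ satisfies the assumption of Lemma~\ref{lem:sum}. Dividing \eqref{eq:res} by $\rho_k$, we obtain $R_k\le CR_l$ for $k\ge l\ge m_0$. Thus
\[
R_k^2\sum_{l=m}^k\tau_l\le C\sum_{l\ge m}\tau_lR_l^2\qquad(k\ge m\ge m_0).
\]
The series converges by \eqref{eq:sums}. Letting first $k\to\infty$ and then $m\to\infty$, we get
\begin{equation}\label{eq:little}
T_kR_k^2\to0,\qquad\text{where } T_k:=\sum_{l=0}^k\rho_l(2-\rho_l).
\end{equation}

Let $\rho^*=0$. Then $d^k\to0$, $\sum\rho_k\|e^k\|^2<\infty$ and $\sum\rho_k=\infty$. Given $\eps>0$ and $m$, there is a first $n\ge m$ with $\|e^n\|\le\eps$. Nonexpansiveness gives $\|\Delta e^k\|\le\rho_k\|e^k\|+\|d^k\|$. By \eqref{eq:slave2},
\[
\|e^m\|\le\eps+C\|d^m\|+C\sum_{l=m}^{n-1}\rho_l\|e^l\|
\le\eps+C\|d^m\|+\frac C\eps\sum_{l\ge m}\rho_l\|e^l\|^2 .
\]
Hence $\limsup\|e^m\|\le\eps$, and again $R_k\to0$.

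The graph of $\mA$ is sequentially weak-strong closed. By \eqref{eq:incl}, every weak cluster point $x^*$ of $\hat x^k$ is therefore a saddle point. Along the same subsequence $z^k\rightharpoonup z^*$, because $s^k=(Su^{k+1},Hp^k)-d^k$. Let $x^{**}$ be another weak cluster point. By Lemma~\ref{lem:stable}, the sequence $\scp{v^k}{v^*-v^{**}}+\rho^*\scp{s^k}{s^*-s^{**}}$ converges. Comparing its limits along the two subsequences gives
\[
\|v^*-v^{**}\|^2+\rho^*\|s^*-s^{**}\|^2=0 .
\]
So $z^*=z^{**}$, where for $\rho^*=0$ we also use \eqref{eq:contract}. Consequently $x^*=\hat x(z^*)=x^{**}$, and $\hat x^k$ converges weakly. So does $x^k$, which differs from it by an index shift in $u$.
\end{proof}

\begin{theorem}\label{thm:rates}
Assume \eqref{eq:psd}, \eqref{eq:strong} and \eqref{eq:R}.
\begin{enumerate}
\item Whenever $\sum_{l=1}^k\rho_l>0$, the average $x^k_{\mathrm{erg}}=\sum_{l=1}^k\rho_l\hat x^l/\sum_{l=1}^k\rho_l$ satisfies
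\[
\gap_x(x^k_{\mathrm{erg}})\le\frac{C(1+\|x\|^2)}{\sum_{l=1}^k\rho_l}\qquad\text{for all }x\in\dom F\times\dom G\times Z .
\]
\item If $\rho^*>0$, then $0\le\gap_{x^*}\bigl(\frac1k\sum_{l=1}^kx^l\bigr)=\mO(1/k)$ for every saddle point $x^*$.
\item If $\rho^*>0$ and \eqref{eq:KM} holds, then $\dist(0,\mA x^k)=o(T_k^{-1/2})$. For $0<\rho^*<2$ this is $o(k^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Summing \eqref{eq:gap} and using \eqref{eq:abel} and Lemma~\ref{lem:stable}, we obtain $\sum_{l=1}^k\rho_l\gap_x(\hat x^l)\le C(1+\|x\|^2)$. Convexity of $\gap_x$ gives the first claim.

The function $\gap_{x^*}(u,p,\lambda)$ is the sum of a nonnegative function of $u$ and a nonnegative function of $p$. For $\rho^*>0$ the same bound therefore gives $\sum_{l\ge1}\gap_{x^*}(x^l)<\infty$. This proves the second claim.

Finally, \eqref{eq:incl} at $z^k$ and $z^{k+1}$ shows that
\[
\bigl(A^*(\Delta\lambda^k-e^k)-Sd_1^k,\ -Hd_2^{k+1},\ -e^k-B\Delta p^k\bigr)\in\mA x^{k+1}.
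\]
Since $\|\Delta\hat x^k\|\le C\|\Delta z^k\|\le CR_k$, this element has norm at most $C(R_k+R_{k+1})$. Now use \eqref{eq:little}.
\end{proof}

\begin{remark}
For $\rho^*>0$ we did not use Lemma~\ref{lem:contract}. In that case both theorems hold if \eqref{eq:strong} is replaced by strong monotonicity of $N+\partial F$ and $M+\partial G$. This is automatic for uniformly positive definite preconditioners.
\end{remark}

\section{Sharpness of the conditions on the relaxation}\label{sec:sharp}

The auxiliary symbols of Sections~\ref{sec:gap} and \ref{sec:conv} are no longer needed, and some letters will be reused. We begin with an elementary instance of parametric resonance.

\begin{proposition}
For any two distinct numbers $\rho',\rho''\in(0,2)$ there are a problem with $X=Y=Z=\RR$, satisfying the standing assumptions, and a periodic sequence $\rho_k\in\{\rho',\rho''\}$ for which \eqref{eq:admm} diverges exponentially from some starting point.
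\end{proposition}

\begin{proof}
Take $A=B=M=r=1$, $c=0$, $F=0$ and $N=h^{-2}$ with $0<h<1$. Let $G$ be the indicator function of $\{0\}$ and $p^0=0$. One step multiplies $(u^k/h,\lambda^k)$ by $I+hJ_{\rho_k}+\mO(h^2)$, where $J_\rho=\bigl(\begin{smallmatrix}0&-1\\ \rho&0\end{smallmatrix}\bigr)$. As $h\to0$, the product of $\lfloor\pi/(2h\sqrt\rho)\rfloor$ steps with parameter $\rho$ tends to $J_\rho/\sqrt\rho$. Alternate such blocks for $\rho'$ and $\rho''$. The matrix of one period tends to $-\diag(\rho',\rho'')/\sqrt{\rho'\rho''}$, so its spectral radius exceeds $1$ for small $h$.
\end{proof}

The main result of this section shows that divergence already occurs at the boundary of \eqref{eq:R}.

\begin{theorem}\label{thm:sharp}
Let $\rho^*\in[0,2]$ and let $\eps_k\ge0$ be non-increasing. If $\rho^*=0$, assume also that $k\eps_k$ is non-decreasing. Suppose that
\[
\sum_k(\rho^*+\eps_k)\eps_k^2=\infty .
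\]
Then there is a sequence $\rho_k\in(0,2)$ satisfying \eqref{eq:KM} and
\[
|\rho_k-\rho^*|\le\eps_k,\qquad\rho_k\to\rho^*,\qquad|\rho_{k+1}-\rho_k|=\mO(1/k),
\]
such that $\|u^k\|\to\infty$ in \eqref{eq:admm} for some starting point and some data in separable Hilbert spaces. These data satisfy \eqref{eq:psd} and \eqref{eq:strong}, have a saddle point, and have $N,M\ge I$.
\end{theorem}

Together with Theorem~\ref{thm:weak} for $b_k\equiv\rho^*$, this gives an exact criterion.

\begin{corollary}\label{cor:sharp}
Let $\rho^*\in[0,2]$ and let $\eps_k\ge0$ be non-increasing, with $k\eps_k$ non-decreasing if $\rho^*=0$. The following are equivalent.
\begin{enumerate}
\item For all data satisfying the standing assumptions, all starting points and all $\rho_k\in[0,2]$ with \eqref{eq:KM} and $|\rho_k-\rho^*|\le\eps_k$, the iterates converge weakly to a saddle point.
\item $\sum_k(\rho^*+\eps_k)\eps_k^2<\infty$.
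\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{thm:sharp} occupies the rest of the section. We prescribe the iterates first and then interpolate $F$. The parameters $\rho_k$ resonate with a sequence of slower and slower oscillators. Each resonance produces a small mean force in a new direction. A travelling vector collects these forces, and they drive one scalar coordinate to infinity.

\subsection{Orbits and convex interpolation}

We use the spaces $X=Z=X_1\times X_2\times X_3$ and $Y=X_1\times X_3$, and the data
\begin{equation}\label{eq:data}
\begin{gathered}
A=I,\quad B(p_1,p_3)=-(p_1,0,p_3),\quad c=0,\quad G=0,\\
r=1,\quad M=I,\quad N=\diag(I,I,2I).
\end{gathered}
\end{equation}
Then \eqref{eq:psd} and \eqref{eq:strong} hold for every $F$. An \emph{orbit} is a sequence $(U^k,g^k,f_k)\in X\times X\times\RR$, $k\ge0$, such that, with $U^{-1}=U^0$,
\begin{align}
\Delta U_1^k&=-\rho_kg_1^k-\Delta g_1^k,\label{eq:O1}\\
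\Delta g_2^k&=-\rho_kU_2^k-\Delta U_2^k,\label{eq:O2}\\
2\Delta U_3^k-(1-\rho_k)\Delta U_3^{k-1}&=-\rho_kg_3^k-\Delta g_3^k.\label{eq:O3}
\end{align}
We add the index $\infty$ with $(U^\infty,g^\infty,f_\infty)=0$, and define
\[
D(k,l)=f_l-f_k-\scp{g^k}{U^l-U^k},\qquad0\le k,l\le\infty .
\]
The array $D$ is additive under direct sums of orbits.

\begin{lemma}\label{lem:interp}
If an orbit has $D\ge0$, there is a proper, convex, lower semicontinuous $F$ such that the origin is a saddle point for \eqref{eq:data} and $u^{k+1}=U^k$ for a suitable starting point.
\end{lemma}

\begin{proof}
Let $F(u)=\sup_{0\le k\le\infty}\{f_k+\scp{g^k}{u-U^k}\}$. Then $F(U^k)=f_k$ and $g^k\in\partial F(U^k)$. In particular $0\in\partial F(0)$. Set
\[
u^k=U^{k-1},\quad p^k=(U_1^k+g_1^k,\ U_3^k+g_3^k+\Delta U_3^{k-1}),\quad\lambda^k=(0,-U_2^k-g_2^k,0).
\]
The update of $u$ in \eqref{eq:admm} is exactly the inclusion $g^k\in\partial F(U^k)$. The other updates reduce to $\Delta p_i^k=\rho_k(U_i^k-p_i^k)$ for $i=1,3$ and $\Delta\lambda_2^k=\rho_kU_2^k$. These are \eqref{eq:O1}--\eqref{eq:O3}.
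\end{proof}

The following \emph{rotation orbits} come from the Fitzpatrick function of a rotation. Let $X_1=X_2=\CC\cong\RR^2$, $X_3=\{0\}$, $q\in\CC$ and $w^{k+1}=(1-\rho_kq)w^k$. Put
\[
U_1^k=g_2^k=(1-q)w^k,\qquad U_2^k=g_1^k=qw^k,\qquad f_k=\scp{U_1^k}{U_2^k}.
\]
This is an orbit. With $w^\infty=0$ it has
\begin{equation}\label{eq:rot}
D(k,l)=\scp{U_1^l-U_1^k}{U_2^l-U_2^k}=(\Re q-|q|^2)\,|w^l-w^k|^2 .
\end{equation}

\begin{proposition}
If $\rho_k\in[0,2]$ violates \eqref{eq:KM}, there is a finite-dimensional problem, satisfying the standing assumptions, on which \eqref{eq:admm} does not converge to a saddle point.
\end{proposition}

\begin{proof}
Take $q=(1+\ii)/2$ and $w^0=1$, so that $D=0$. Then $|w^k|^2=\prod_{l<k}(1-\rho_l(2-\rho_l)/2)$ has a positive limit. Hence $U_2^k\not\to0$, whereas feasibility requires $u_2=0$.
\end{proof}

Rotation orbits can also repair small violations of $D\ge0$. Let $t_0\ge1$ and $t_{k+1}=t_k+\rho_k$, and suppose that $t_k\to t_\infty=\infty$. We call an array $R$ \emph{negligible} if
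\[
|R(k,l)|\le\min\{1,|t_l-t_k|\}\,\Bigl|\int_{t_k}^{t_l}\sigma(t)\,dt\Bigr|\qquad(0\le k,l\le\infty)
\]
for some non-increasing $\sigma\ge0$ on $[1,\infty)$ with $\int_1^\infty t\sigma(t)\,dt<\infty$. For $k=l$ the right-hand side is read as $0$. Finite sums of negligible arrays are negligible.

\begin{lemma}\label{lem:slack}
For every negligible $R$ there is an orbit in a separable space with $D\ge|R|$.
\end{lemma}

\begin{proof}
Let $n\ge2$ be a power of two, $\ell\in[\sqrt n,n]$ and $q=\frac18(n^{-1}+\ii\ell^{-1})$. Then $\Re q-|q|^2\ge1/(16n)$, and for $\rho\in[0,2]$,
\[
\ee^{-\rho/(4n)}\le|1-\rho q|\le\ee^{-\rho/(16n)},\qquad
\frac{\rho}{8\ell}\le-\arg(1-\rho q)\le\frac{\rho}{6\ell}.
\]
Let $t_k\le n$, $k<l\le\infty$ and $d=t_l-t_k$. It follows that $|w^l-w^k|\ge|w^0|d/(C\ell)$ if $d\le\ell$, and $|w^l-w^k|\ge|w^0|/C$ if $d\ge n$.

Form the direct sum of the rotation orbit with $\ell=\sqrt n$, $|w^0|=1$, and those with $\ell$ a power of two in $(\sqrt n,n]$, $|w^0|^2=\ell/n$. The numbers $|w^0|^2$ add up to at most $3$. Use the first orbit when $d\le\sqrt n$ or $d\ge n$, and the one with $d\le\ell<2d$ otherwise. By \eqref{eq:rot}, the sum has a symmetric array $D_n\ge0$ with
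\[
C_0\,n^2D_n(k,l)\ge\min\{1,d\}\min\{d,n\}\qquad(t_k\le n),
\]
where $C_0$ is absolute.

Now multiply all these $w^0$ by $(C_0n^2\sigma(n/2))^{1/2}$ and take the direct sum over $n$. It is well defined because $\sum_nn^2\sigma(n/2)<\infty$ and $|w^k|\le|w^0|$. The claim follows from $\int_{t_k}^{t_l}\sigma\le\sum_{n>t_k}\sigma(n/2)\min\{d,n\}$.
\end{proof}

\subsection{The relaxation parameters}

Put $h=1/10$, $n_j=9^j$ and $\xi_j=hn_j^{-1/2}$. The indices $i,j$ run over the integers $\ge j_0$, where $j_0$ is a sufficiently large absolute constant, and $t\ge t_0:=n_{j_0}$. We often use the elementary bound
\begin{equation}\label{eq:geom}
\sum_jn_j^{-a}\ee^{-bt/n_j}\le C_{a,b}\,t^{-a}\qquad(a,b>0).
\end{equation}
Derivatives of locally Lipschitz functions are understood almost everywhere. The functions $\chi_j(t)=\max\{0,1-|\log_9t-j|\}$ form a partition of unity on $[t_0,\infty)$. Let $\alpha_j>0$ be a non-increasing sequence with
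\begin{equation}\label{eq:alpha}
\alpha_j\le n_j^{-1/2}/21,\qquad\sum_jn_j\alpha_j^2=\infty .
\end{equation}
Let $\varsigma=-1$ if $\rho^*\le1$, and $\varsigma=1$ otherwise. Define
\[
\alpha=\sum_j\alpha_j\chi_j,\qquad
\tilde\mu(t)=\varsigma\sum_j\alpha_j\chi_j(t)\cos\xi_jt,\qquad
\mu=2\varsigma\alpha+\tilde\mu,\qquad
1+\varrho=\frac{1+\rho^*}{1+2\mu}.
\]
The function $\alpha$ is non-increasing and $\alpha\le\varsigma\mu\le3\alpha$. For large $j_0$ we have $0<\varrho\le2-\alpha$, $\varrho\ge\rho^*/2$, and, with absolute constants,
\begin{equation}\label{eq:sched}
\alpha\le|\varrho-\rho^*|\le21\alpha\le3t^{-1/2},\qquad|\alpha'|\le Ct^{-3/2},\qquad|\tilde\mu'|+|\mu'|+|\varrho'|\le C/t .
\end{equation}
The relaxation parameters are defined by
\[
\rho_k=\varrho(t_k),\qquad t_{k+1}=t_k+\rho_k .
\]
Since $\varrho$ is continuous and positive, $t_k\to\infty$. Hence $\rho_k\to\rho^*$. Condition \eqref{eq:KM} holds because $\sum\rho_k(2-\rho_k)\ge\sum\rho_k\alpha(t_k)\ge\int_{t_0}^\infty\alpha=\infty$. Moreover $|\Delta\rho_k|\le C\rho_k/t_k$. For large $j_0$, the ratios $\rho_k/\rho_{k+1}$ and $t_{k+1}/t_k$ are at most $1.1$.

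\begin{lemma}\label{lem:envelope}
Under the assumptions of Theorem~\ref{thm:sharp}, the $\alpha_j$ can be chosen so that $|\rho_k-\rho^*|\le\eps_k$ and $|\Delta\rho_k|=\mO(1/k)$.
\end{lemma}

\begin{proof}
If $t_k\in[n_j,n_{j+1}]$, then $|\rho_k-\rho^*|\le21\alpha_j$ by \eqref{eq:sched}.

Let $\rho^*>0$. Then $\sum\eps_k^2=\infty$ and $k\le2t_k/\rho^*$. Take $21\alpha_j=\min\{n_j^{-1/2},\eps_{\lceil2n_{j+1}/\rho^*\rceil}\}$. Cauchy condensation gives \eqref{eq:alpha}, and both claims follow.

Let $\rho^*=0$. Replacing $\eps_k$ by $\min\{\eps_k,k^{-1/3}\}$ for $k\ge1$ preserves the assumptions, again by condensation. Since $\sum\eps_k^3=\infty$, we have $k\eps_k\to\infty$. Let $k_j$ be the least $k$ with $k\eps_k\ge21n_{j+1}$, and take $21\alpha_j=\eps_{k_j}$. From $k\eps_k^3\le1$ we get $\eps_{k_j}\le n_j^{-1/2}$. Also
\[
\sum_{k_j\le k<k_{j+1}}\eps_k^3\le\sum_{k\ge1}\min\{\eps_{k_j},21n_{j+2}/k\}^3\le Cn_j\alpha_j^2 .
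\]
Thus \eqref{eq:alpha} holds. Next, $\rho_l\ge\alpha(t_k)$ for $l\le k$, so $k\rho_k\le21k\alpha(t_k)\le21t_k$. This gives $|\Delta\rho_k|=\mO(1/k)$. Finally let $t_k\in[n_j,n_{j+1}]$. If $k\le k_j$, then $\rho_k\le\eps_{k_j}\le\eps_k$. If $k>k_j$, then $\rho_k\le21n_{j+1}/k\le\eps_k$.
\end{proof}

From now on $\dot y^k=\Delta y^k/\rho_k$, and for a function $y(t)$ we write $y^k=y(t_k)$. The next lemma describes the preconditioned component. Put $\nu_k=1/(1+\rho_k)$, $\nu=1/(1+\rho^*)$ and $\kappa=\nu^2(1+(\rho^*)^2)$.

\begin{lemma}\label{lem:transfer}
Let $0<E_{k+1}\le E_k\le1.1E_{k+1}$, and let $U,g$ satisfy \eqref{eq:O3} with $\Delta U^{-1}=0$. If
\begin{equation}\label{eq:symbol}
\|g^k\|+t_k^{1/2}\|\dot g^k\|+t_k\|\Delta\dot g^k\|\le E_k\qquad(k\ge0),
\end{equation}
then $\|\dot U^k+\nu_kg^k+\kappa\dot g^k\|\le CE_k/t_k$, with $C$ independent of $g$ and $E$.
\end{lemma}

\begin{proof}
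For $k\ge1$, the recursion reads
\[
2\dot U^k-(1-\rho_k)\frac{\rho_{k-1}}{\rho_k}\dot U^{k-1}=-g^k-\dot g^k .
\]
Let $y^k=-\nu_kg^k-\kappa\dot g^k$. Up to $\mO(E_k/t_k)$, the vector $(\rho_{k-1}/\rho_k)y^{k-1}$ equals $y^k+\nu_k\rho_k\dot g^k$. So, up to the same error, the left-hand side with $y$ in place of $\dot U$ equals
\[
-g^k-\bigl[(1+\rho_k)\kappa+(1-\rho_k)\nu_k\rho_k\bigr]\dot g^k .
\]
The bracket is $1$ at $\rho_k=\rho^*$, hence it is $1+\mO(t_k^{-1/2})$. The numbers $a_k=t_k\|\dot U^k-y^k\|/E_k$ therefore satisfy $a_k\le\frac12(1.1)^3a_{k-1}+C$ and $a_0\le Ct_0$. They are bounded.
\end{proof}

\subsection{The travelling vector and the oscillators}

Put $\omega_j=\alpha_j/(1+\sum_{i\le j}n_i\alpha_i^2)$. This sequence is non-increasing. By \eqref{eq:alpha} and the Abel--Dini theorem,
\begin{equation}\label{eq:omega}
\sum_jn_j\omega_j^2<\infty,\qquad\sum_jn_j\alpha_j\omega_j=\infty .
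\end{equation}

Let $L=L^2(\RR)$, and let $\phi_j\in L$ be the indicator function of $[j,j+1]$. Fix a smooth even function $\psi$ that is non-increasing on $[0,\infty)$, equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. The travelling vector is $\Psi(t)=\psi(\cdot-\log_9t)\in L$. It satisfies
\begin{equation}\label{eq:plateau}
\scp{\phi_j}{\Psi(t)}\le1,\quad\text{with equality if }\chi_j(t)>0 .
\end{equation}
We have $\scp{\Psi(t)}{\Psi(s)}=K(\log_9(t/s))$, where $K=\psi*\psi$ is even and non-increasing on $[0,\infty)$. Hence $\scp{\Psi(t)}{\Psi'(t)}=0$ and
\begin{equation}\label{eq:spiral}
\scp{\Psi'(t)}{\Psi(s)}+\scp{\Psi(t)}{\Psi'(s)}=\frac{t^{-1}-s^{-1}}{\log9}\,K'(\log_9(t/s))\ge0 .
\end{equation}

With $h'=h-\rho^*h^2/2\in[0.09,0.1]$, define
\begin{gather*}
\vartheta_j(t)=\varsigma\xi_j\int_{t_0}^t\alpha,\qquad
\Theta_j(t)=\exp\bigl(-h't/n_j+\ii\xi_jt+\ii\vartheta_j(t)\bigr),\\
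P_j(t)=\tfrac12\alpha_j\omega_j\chi_j(t)\,\ee^{-h't/n_j}\cos\vartheta_j(t),\qquad
P=\sum_jP_j\phi_j,\qquad\gamma=P-\Psi' .
\end{gather*}
On the support of $\chi_j$ we have $t\le9n_j$ and $|\vartheta_j|\le1$. Therefore
\begin{equation}\label{eq:Plower}
P_j\ge\tfrac1{10}\alpha_j\omega_j\chi_j\ge0 .
\end{equation}
The functions $\Psi'$, $P$ and $\gamma$ are $\mO(t^{-1})$ in $L$, and their derivatives are $\mO(t^{-2})$. The coordinate $\gamma_j=\scp{\gamma}{\phi_j}$ vanishes unless $9^{-4}\le t/n_j\le9^4$.

The oscillators are the complex sequences $\Omega_j^k=\zeta_j^k+\ii\eta_j^k$ given by
\begin{equation}\label{eq:osc}
\dot\Omega_j^k=-q_j\bigl[\Omega_j^k+\mu^k(\zeta_j^k-\gamma_j^k)\bigr],\qquad
\Omega_j^0=\varsigma\omega_j\Theta_j(t_0),\qquad q_j=h/n_j-\ii\xi_j .
\end{equation}
We set $\zeta^k=\sum_j\zeta_j^k\phi_j$. The next lemma shows that this series converges and that $P$ is the mean of $\mu\zeta$.

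\begin{lemma}\label{lem:osc}
We have
\begin{equation}\label{eq:approx}
|\Omega_j^k-\varsigma\omega_j\Theta_j(t_k)|\le Cn_j^{-3/4}\ee^{-t_k/(20n_j)},
\end{equation}
and, for $l>k$,
\begin{equation}\label{eq:mean}
\Bigl\|\sum_{m=k}^{l-1}\rho_m(\mu^m\zeta^m-P^m)\Bigr\|\le Ct_k^{-1/4}.
\end{equation}
\end{lemma}

\begin{proof}
We use two standard facts. First, $\sum_{m=k}^{l-1}\rho_my(t_m)$ differs from $\int_{t_k}^{t_l}y$ by at most $2\int_{t_k}^{t_l}\|y'\|$. Second, on any interval, $|\int y(t)\ee^{\ii bt}dt|$ is at most $2/|b|$ times the sum of the supremum of $|y|$ and the total variation of $y$.

For \eqref{eq:approx}, fix $j$ and omit it from the notation. Put $s=t_k/n$ and $\Xi^k=\Omega^k/\Theta^k$. All constants in this part are absolute. Taylor expansion, \eqref{eq:sched} and the choice of $h'$ give
\[
(1-\rho_kq)\frac{\Theta^k}{\Theta^{k+1}}=1-\ii\rho_k\varsigma\xi\alpha(t_k)+\mO(\rho_k\iota_k),\qquad
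\iota_k=n^{-1/2}t_k^{-3/2}+n^{-1}t_k^{-1/2}+n^{-3/2}.
\]
Indeed, the remaining second-order terms add up to $\rho_kh^2(\rho_k-\rho^*)/(2n)$. So \eqref{eq:osc} becomes $\dot\Xi^k=\mB(t_k)\Xi^k+\varphi^k$, where $\mB(t)$ is the real-linear map
\[
\mB(t)\Xi=\frac{\ii\xi}2\Bigl(\tilde\mu(t)\,\Xi+\mu(t)\,\ee^{-2\ii(\xi t+\vartheta(t))}\,\overline\Xi\Bigr)
\]
and $|\varphi^k|\le C\iota_k|\Xi^k|+Cn^{-2}\mathbf 1_{\{t_k\le9^4n\}}$. Since $\|\mB(t)\|\le C(nt)^{-1/2}$ and $|\Xi^0|\le n^{-1/2}$, the discrete Gronwall inequality gives
\[
|\Xi^k|+\sum_{m<k}|\Delta\Xi^m|\le Cn^{-1/2}\Gamma,\qquad
\sum_{m<k}\rho_m|\varphi^m|\le Cn^{-1}(1+s)\Gamma,
\]
with $\Gamma=\exp(C\sqrt s+Cn^{-1/2}s)$.

We next bound $\mathcal S_k=\sum_{m<k}\rho_m\mB(t_m)$. The frequencies $\xi_i$ and $2\xi\pm\xi_i$ have modulus at least $\xi_i/3$, and $\alpha_i\le C\xi_i$. Hence the integrals of $\tilde\mu$ and of $\tilde\mu\,\ee^{-2\ii\xi t}$ over $[t_0,t]$ are $\mO(\log t)$. The integral of $\alpha\,\ee^{-2\ii\xi t}$ is at most $C\sum_in_i^{-1/2}\min\{n_i,n^{1/2}\}\le Cn^{1/4}$ in modulus. The factor $\ee^{-2\ii\vartheta}$ has variation $\mO(\sqrt s)$ on $[t_0,t_k]$, and $\int_{t_0}^{t_k}\|\mB'\|\le Cn^{-1/2}(\log t_k+\sqrt s)$. Integrating by parts, we obtain
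\[
\|\mathcal S_k\|\le Cn^{-1/2}(n^{1/4}+\log t_k)(1+\sqrt s)\le Cn^{-1/4}(1+s).
\]
Summation by parts now yields
\[
|\Xi^k-\Xi^0|=\Bigl|\mathcal S_k\Xi^k-\sum_{m<k}\mathcal S_{m+1}\Delta\Xi^m+\sum_{m<k}\rho_m\varphi^m\Bigr|\le Cn^{-3/4}(1+s)\Gamma .
\]
For large $j_0$ we have $(1+s)\Gamma\le C\ee^{0.04s}$. Since $|\Theta^k|\le\ee^{-0.09s}$, this proves \eqref{eq:approx}.

For \eqref{eq:mean}, put $\hat\zeta=\varsigma\sum_j\omega_j(\Re\Theta_j)\phi_j$. By \eqref{eq:approx} and \eqref{eq:geom},
\[
\|\mu^m(\zeta^m-\hat\zeta^m)\|\le Ct_m^{-5/4},\qquad\|(\mu\hat\zeta-P)'\|\le Ct^{-3/2}.
\]
So it suffices to bound $\int_{t_k}^{t_l}(\mu\hat\zeta-P)$. The $j$-th coordinate of $\mu\hat\zeta$ is
\[
\Re\sum_ia_{ij}(t)\,\ee^{\ii\xi_jt}(2+\cos\xi_it),\qquad
a_{ij}=\alpha_i\omega_j\chi_i\,\ee^{-h't/n_j+\ii\vartheta_j}.
\]
The only term of frequency zero is $\frac12\Re a_{jj}=P_j$. All other frequencies have modulus at least $2\xi_j/3$. The function $a_{ij}$ is supported in $[n_i/9,9n_i]$. Its modulus and its total variation are at most $C(n_in_j)^{-1/2}\ee^{-n_i/(200n_j)}$. Thus the integral of each other term over any interval is bounded by
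\[
C(n_in_j)^{-1/2}\min\{n_i,n_j^{1/2}\}\,\ee^{-n_i/(200n_j)}\le Cn_j^{-1/4}\ee^{-n_i/(200n_j)} .
\]
By \eqref{eq:geom}, the sum over $j$ is $\mO(n_i^{-1/4})$. Summing over the $i$ with $9n_i\ge t_k$ proves \eqref{eq:mean}.
\end{proof}

\subsection{The divergent orbit}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $\rho_k$ by Lemma~\ref{lem:envelope}. By Lemmas~\ref{lem:interp} and \ref{lem:slack}, it suffices to find an orbit with $\|U^k\|\to\infty$ whose array $D$ is the sum of a nonnegative array and a negligible array.

\smallskip\noindent\emph{Step 1: the growing coordinate.} Put
\[
P_*=\frac1{10}\sum_j\alpha_j\omega_j\chi_j,\qquad\Sigma(t)=1+\int_{t_0}^tP_*,\qquad\Lambda=\log\Sigma .
\]
By \eqref{eq:omega}, $\Lambda(t)\to\infty$. The functions $P_*$ and $\Lambda'=P_*/\Sigma$ are positive and non-increasing, with $\Lambda'=\mO(t^{-1})$ and $\Lambda''=\mO(t^{-2})$. Using $\int_t^\infty P_*/\Sigma^2=1/\Sigma(t)$, \eqref{eq:plateau} and \eqref{eq:Plower}, we get
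\begin{equation}\label{eq:budget}
\Lambda(t)\Lambda'(t)+\int_t^\infty(\Lambda')^2\le P_*(t)\frac{\log\Sigma(t)+1}{\Sigma(t)}\le P_*(t)\le\scp{P(t)}{\Psi(t)} .
\end{equation}

\smallskip\noindent\emph{Step 2: the orbit.} Let $X_1=L\times\RR$, $X_2=L\times\ell^2$ and $X_3=L$. With $\eta^k=(\eta_j^k)_j$, prescribe
\[
g_1^k=\Bigl(\frac{\gamma^k+\zeta^k}{\sqrt2},\,-\Lambda'(t_k)\Bigr),\qquad
U_2^k=\bigl(-\Psi'(t_k),\,\eta^k\bigr),\qquad
g_3^k=\frac{\gamma^k-\zeta^k}{\sqrt{2\nu}} .
\]
Then \eqref{eq:O1}--\eqref{eq:O3} determine $U_1^k=(\tilde U^k,a^k)$, $g_2^k=(y^k,z^k)$ and $U_3^k$ up to additive constants, which we choose below. Set
\[
V^k=\frac{\tilde U^k}{\sqrt2}+\frac{U_3^k}{\sqrt{2\nu}},\qquad
W^k=\frac{\tilde U^k}{\sqrt2}-\frac{U_3^k}{\sqrt{2\nu}} .
\]
For elements of $L$, a subscript $j$ denotes the inner product with $\phi_j$. We have
\begin{equation}\label{eq:pairing}
\scp{g^k}{U^l}=\scp{\gamma^k}{V^l}-\Lambda'(t_k)a^l-\scp{y^k}{\Psi'(t_l)}+\sum_j\bigl(\zeta_j^kW_j^l+z_j^k\eta_j^l\bigr).
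\end{equation}
Let $\delta^k=(\dot U_3^k+\nu_kg_3^k+\kappa\dot g_3^k)/\sqrt{2\nu}$ and $c_\pm=(1\pm\kappa/\nu)/2$. Note that $c_+\le4/3$. Since $\nu_k/\nu=1+2\mu^k$, we obtain, omitting the index $k$,
\begin{align}
\dot V&=-\gamma-\mu(\gamma-\zeta)-c_+\dot\gamma-c_-\dot\zeta+\delta,\label{eq:V}\\
\dot W&=-\zeta+\mu(\gamma-\zeta)-c_-\dot\gamma-c_+\dot\zeta-\delta.\label{eq:W}
\end{align}

To bound $\delta$, put $\bar\omega_j=\omega_j+n_j^{-3/4}$ and $E_{j,k}=\bar\omega_j\ee^{-t_k/(40n_j)}$. Then $\sum n_j\bar\omega_j^2<\infty$. By \eqref{eq:approx}, \eqref{eq:osc} and \eqref{eq:sched},
\[
|\Omega_j^k|+n_j^{1/2}|\dot\Omega_j^k|+\min\{n_j,t_k\}\,|\Delta\dot\Omega_j^k|\le C\bar\omega_j\ee^{-t_k/(20n_j)} .
\]
Hence $\zeta_j$ satisfies \eqref{eq:symbol} with the bound $CE_{j,k}$. So does $\gamma_j$, by its size and support. By \eqref{eq:geom}, the vector $\zeta$ satisfies \eqref{eq:symbol} with the bound $Ct_k^{-1/2}$, and so does $\gamma$. Applying Lemma~\ref{lem:transfer} to the whole vector and to each coordinate, we get
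\begin{equation}\label{eq:delta}
\|\delta^k\|\le Ct_k^{-3/2},\qquad|\delta_j^k|\le CE_{j,k}/t_k .
\end{equation}

\smallskip\noindent\emph{Step 3: the additive constants.} Let $o_V^k=V^k-\Psi^k$, $o_a^k=a^k-\Lambda^k$ and $o_y^k=y^k-\Psi^k$. By \eqref{eq:O1} and \eqref{eq:O2}, $\dot o_a^k$ and $\dot o_y^k$ are $\mO(t_k^{-2})$. By \eqref{eq:V}, \eqref{eq:delta} and $\gamma=P-\Psi'$,
\[
\dot o_V^k=(\mu^k\zeta^k-P^k)-c_-\dot\zeta^k+\mO(t_k^{-3/2}).
\]
By \eqref{eq:mean} and $\|\zeta^k\|\le Ct_k^{-1/2}$, all three errors converge. We choose the constants so that their limits are zero. Then
\begin{equation}\label{eq:oslow}
\|o^k\|+\|\dot o^k\|\le Ct_k^{-1/4}\qquad\text{for }o\in\{o_V,o_a,o_y\}.
\end{equation}
Comparing \eqref{eq:osc} with \eqref{eq:W} and \eqref{eq:O2}, we can choose the remaining constants so that
\begin{equation}\label{eq:Wz}
W_j^k=\Re(\Omega_j^k/q_j)-c_+\zeta_j^k+o_{W,j}^k,\qquad z_j^k=\Im(\Omega_j^k/q_j)-\eta_j^k,
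\end{equation}
where $o_{W,j}^k=\sum_{m\ge k}\rho_m(c_-\dot\gamma_j^m+\delta_j^m)$. By \eqref{eq:delta}, $|\dot o_{W,j}^k|\le CE_{j,k}/t_k$, and so $|o_{W,j}^k|\le C\bar\omega_j\log n_j$. All terms in \eqref{eq:Wz} are thus $\mO(n_j^{1/2}\bar\omega_j)$ and square summable in $j$. We set the part of $W^0$ orthogonal to all $\phi_j$ equal to zero. The vectors of the orbit are now fixed, and $\|U^k\|\ge|a^k|\to\infty$.

\smallskip\noindent\emph{Step 4: the nonnegative part of $D$.} Let $\kappa_j=\Re(1/q_j)\in[5,10]$. We first take
\[
f_k=\int_{t_k}^\infty(\Lambda')^2+\frac12\sum_j\bigl[(\kappa_j-c_+)(\zeta_j^k)^2+(\kappa_j-1)(\eta_j^k)^2\bigr].
\]
All sequences are given the value $0$ at the index $\infty$. Insert \eqref{eq:Wz} into \eqref{eq:pairing}. The terms containing $\Im(1/q_j)$ cancel, and
\begin{equation}\label{eq:Dsplit}
\begin{split}
D(k,l)={}&D_0(k,l)+\frac12\sum_j\bigl[(\kappa_j-c_+)(\zeta_j^l-\zeta_j^k)^2+(\kappa_j-1)(\eta_j^l-\eta_j^k)^2\bigr]\\
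&-\sum_{(v,w)}\scp{v^k}{w^l-w^k}.
\end{split}
\end{equation}
The last sum runs over the four pairs of null sequences
\[
(v,w)=(\gamma,o_V),\quad(-\Lambda',o_a),\quad(o_y,-\Psi'),\quad\bigl((\zeta_j)_j,(o_{W,j})_j\bigr).
\]
For finite $t=t_k$ and $s=t_l$, the first term is
\begin{align*}
D_0(k,l)={}&\scp{P(t)}{\Psi(t)-\Psi(s)}+\bigl[\scp{\Psi'(t)}{\Psi(s)}+\scp{\Psi(t)}{\Psi'(s)}\bigr]\\
&+\int_t^s\bigl(\Lambda'(t)-\Lambda'(\tau)\bigr)\Lambda'(\tau)\,d\tau .
\end{align*}
Its three parts are nonnegative: the first by \eqref{eq:plateau} and \eqref{eq:Plower}, the second by \eqref{eq:spiral}, and the third because $\Lambda'$ is positive and non-increasing. Moreover $D_0(\infty,l)=\int_s^\infty(\Lambda')^2\ge0$, and by \eqref{eq:budget},
\[
D_0(k,\infty)=\scp{P(t)}{\Psi(t)}-\Lambda(t)\Lambda'(t)-\int_t^\infty(\Lambda')^2\ge0 .
\]
So the first line of \eqref{eq:Dsplit} is nonnegative.

\smallskip\noindent\emph{Step 5: the negligible part of $D$.} For each of the four pairs, subtract from $f_k$ the series $\sum_{m\ge k}\scp{v^m}{\Delta w^m}$. It converges absolutely by the bounds in Steps~2 and 3. This replaces $-\scp{v^k}{w^l-w^k}$ in \eqref{eq:Dsplit} by
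\[
R(k,l)=\sum_{m=k}^{l-1}\scp{v^m-v^k}{\Delta w^m}
=\scp{v^l-v^k}{w^l}-\sum_{m=k}^{l-1}\scp{\Delta v^m}{w^{m+1}},
\]
where $\sum_{m=k}^{l-1}=-\sum_{m=l}^{k-1}$ if $l<k$. It remains to show that $R$ is negligible. Let $k\ne l$, and let $t_-<t_+$ be the numbers $t_k,t_l$ in increasing order.

In each of the first three pairs, one sequence satisfies \eqref{eq:oslow} and the other has difference quotients $\mO(t_m^{-2})$. Use the second expression for $R$ for the first two pairs, and the first expression for the third. This gives
\[
|R(k,l)|\le Ct_-^{-1/4}(t_-^{-1}-t_+^{-1})\le C(t_-^{-5/4}-t_+^{-5/4}).
\]
If $t_+-t_-\le1$, the first expression also gives $|R(k,l)|\le Ct_-^{-9/4}(t_+-t_-)^2$. Hence $R$ is negligible with $\sigma(t)=Ct^{-9/4}$.

For the last pair, $|\zeta_j^m-\zeta_j^k|\le C\bar\omega_j\min\{1,t_+-t_-\}$ in the range of summation, and $|\Delta o_{W,j}^m|\le C\rho_mE_{j,m}/t_m$. Hence $R$ is negligible with
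\[
\sigma(t)=\frac Ct\sum_j\bar\omega_j^2\,\ee^{-t/(40n_j)},\qquad
\int_1^\infty t\sigma(t)\,dt\le C\sum_jn_j\bar\omega_j^2<\infty .
\]
This completes the proof.
\end{proof}

\section{Conclusions}

The monotonicity assumption on the relaxation parameters in \cite{Sun} can be replaced by \eqref{eq:KM} and \eqref{eq:R}, over the whole range $[0,2]$. Unlike in Douglas--Rachford splitting, some regularity is indispensable. Among regular bounds on the fluctuations, exactly the square-summable ones are safe at a positive limit, and exactly the cube-summable ones are safe at the limit zero. The divergent examples have increments $\mO(1/k)$, so the first sum in \eqref{eq:R} cannot be replaced by $\sum|b_{k+1}-b_k|^a$ for any $a>1$.

We do not claim that \eqref{eq:R} is necessary for each individual sequence $\rho_k$. The example of Theorem~\ref{thm:sharp} is infinite dimensional, and the threshold in a fixed finite dimension is not determined here.

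\begin{thebibliography}{99}\small
\bibitem{AGM} V.~A. Adona, M.~L.~N. Gon\c{c}alves and J.~G. Melo, \emph{Iteration-complexity analysis of a generalized alternating direction method of multipliers}, arXiv:1705.06191.
\bibitem{Com} P.~L. Combettes, \emph{Solving monotone inclusions via compositions of nonexpansive averaged operators}, Optimization 53 (2004), 475--504.
\bibitem{CV} P.~L. Combettes and B.~C. V\~u, \emph{Variable metric quasi-Fej\'er monotonicity}, Nonlinear Anal. 78 (2013), 17--31.
\bibitem{DY} D. Davis and W. Yin, \emph{Convergence rate analysis of several splitting schemes}, in: Splitting Methods in Communication, Imaging, Science, and Engineering, Springer, 2016, 115--163.
\bibitem{EB} J. Eckstein and D.~P. Bertsekas, \emph{On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators}, Math. Program. 55 (1992), 293--318.
\bibitem{FHLY} E.~X. Fang, B. He, H. Liu and X. Yuan, \emph{Generalized alternating direction method of multipliers: new theoretical insights and applications}, Math. Program. Comput. 7 (2015), 149--187.
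\bibitem{Fit} S. Fitzpatrick, \emph{Representing monotone operators by convex functions}, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 59--65.
\bibitem{GL} A. Genel and J. Lindenstrauss, \emph{An example concerning fixed points}, Israel J. Math. 22 (1975), 81--86.
\bibitem{HH} D. Han and B. He, \emph{A new accuracy criterion for approximate proximal point algorithms}, J. Math. Anal. Appl. 263 (2001), 343--354.
\bibitem{Hun} H.~S. Hundal, \emph{An alternating projection that does not converge in norm}, Nonlinear Anal. 57 (2004), 35--61.
\bibitem{LGF} J. Lin, P.~J. Goulart and L. Furieri, \emph{Learning over-relaxation policies for ADMM with convergence guarantees}, arXiv:2604.26932.
\bibitem{San} M. Santamaria, \emph{Sharp convergence of extended Douglas--Rachford splitting with variable relaxation}, arXiv:2611.29137.
\bibitem{Sun} H. Sun, \emph{Analysis of fully preconditioned ADMM with relaxation in Hilbert spaces with applications to imaging}, arXiv:1611.04801.
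\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx and F. Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program. 161 (2017), 307--345.
\end{thebibliography}

\end{document}
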